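# Trading Deadline Slack for Samples in Learning Ultra-Reliable Multi-Hop Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Real-time flows over a lossy multi-hop network may need a deadline-miss rate $q$ as small as $10^{-9}$. When link reliabilities are unknown, existing learning guarantees require at least order $1/q$ samples. We ask how many of these samples can be replaced by spare time slots. The learned policy may deliver packets $\Delta$ slots late, and must match the optimal miss rate and the link utilization budgets to relative accuracy $\epsilon$, down to level $q$. We determine the minimax sample complexity up to logarithmic factors for every fixed $\Delta$. It grows as $q^{-1/(\Delta+1)}$, so one spare slot for the whole route replaces $1/q$ by its square root. This holds even when links can be sampled only by routing packets from their sources. Such online learning is as efficient as direct link sounding when $\Delta\le1$, and is polynomially less efficient in $1/\epsilon$ when $\Delta\ge2$.**

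## I. Introduction

Wireless control applications require that packets arrive by a deadline with very high probability. In a mm-wave backhaul network, these packets cross several unreliable links whose success probabilities must be learned. HasanzadeZonuzy, Kalathil and Shakkottai [1] formulated this task as reinforcement learning (RL) in a constrained Markov decision process (CMDP). They bounded the number of transmissions needed to reach a given additive error, both when any link can be sounded and when links can be sampled only by routed packets.

Additive error is a poor fit for high reliability. A policy that misses one deadline in $10^3$ has almost the same timely throughput as one that misses one in $10^9$. However, separating such policies appears to need a number of samples inversely proportional to the miss rate, and the channel may change long before they are collected.

Time offers a way out. If a link fails with probability at most $10^{-3}$, then two retransmissions bring its failure probability down to $10^{-9}$, and a few thousand samples certify this. We ask whether the same exchange is possible in a general network: *how many samples is a spare slot worth?*

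Three difficulties arise. First, a fixed number of spare slots must cover a route of any length, on which ordinary failures may be frequent. Second, the miss rate may depend on backup routes that packets rarely visit. Finally, those routes may have very small utilization budgets.

### Main Results

Let $\Lambda^*$ be the optimal weighted miss rate under the original deadlines and budgets. We seek a policy that, given $\Delta$ spare slots, has miss rate at most $\Lambda^*+\epsilon(\Lambda^*+q)$ and exceeds no budget by more than a factor $1+\epsilon$. For $|\mathcal L|$ links and deadlines at most $\tau$, the minimax number of transmissions is $\tilde\Theta(|\mathcal L|\tau\Gamma)$, with $\Gamma$ as follows.

| Spare slots | Generative model (sounding) | Online (routed packets) |
|---|---|---|
| $\Delta=0$ | $\epsilon^{-2}q^{-1}$ | $\epsilon^{-2}q^{-1}$ |
| $\Delta=1$ | $\epsilon^{-2}+\epsilon^{-1}q^{-1/2}$ | $\epsilon^{-2}+\epsilon^{-1}q^{-1/2}$ |
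| $\Delta\ge2$ | $\epsilon^{-2}+(\epsilon^{2}q)^{-1/(\Delta+1)}$ | $\epsilon^{-2}+\epsilon^{-1}q^{-1/(\Delta+1)}$ |

The upper bounds hold for every topology, set of flows and $\Delta$, and depend only logarithmically on the smallest budget. In particular, $\log(1/q)$ spare slots remove all polynomial dependence on $q$. The lower bounds hold for each fixed $\Delta$ on sufficiently large networks, with one flow and no binding budgets.

We also show that nearly perfect links are the only source of polynomial dependence on $q$. If every link fails with at least constant probability, then $\tilde O(|\mathcal L|/\epsilon^2)$ routed packets suffice without any spare slot.

The online results use a feature that general MDPs lack: a packet can imitate a failed transmission by idling. An optimally routed packet that is conditioned to miss its deadline sees links that are less reliable than the real ones. Hence real packets can be steered to the places that determine the miss rate, however rare a miss is.

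## II. Related Work

Singh and Kumar [2] showed that average utilization constraints reduce multi-hop deadline scheduling to per-packet problems, using CMDP duality [3]. Demirel et al. [4] optimize deadline-constrained reliability for known links. Talebi et al. [5] learn routes with small expected delay. The model and the two sampling modes that we use are those of [1]. At additive accuracy $\epsilon q$, the bounds of [1] grow at least as $(\epsilon q)^{-2}$, and they control the Lagrangian value rather than the individual link loads.

Near-optimal additive bounds for general CMDPs are due to Vaswani et al. [6] with a generative model and Liu et al. [7] online. These also have inverse-square dependence on the additive accuracy, and show no gap between the two modes. Small-loss and second-order bounds for unconstrained RL [8], [9] are better when failure is rare. They retain an error term inversely proportional to the number of episodes, and so still require order $1/q$ episodes.

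Angjelichinoski et al. [10] identified the training cost of ultra-reliability for a single link without retransmissions. Frank et al. [11] and Lam and Meesena [12] optimize under rare events using a simulator that supports importance sampling. Our learner cannot alter the link statistics. We know of no earlier analysis of deadline slack as a substitute for samples.

Several of our tools are borrowed. Giving an algorithm more resources than its benchmark follows Kalyanasundaram and Pruhs [13]. Our tilted chain adapts zero-variance importance sampling [14]. Our exploration rule is in the style of reward-free exploration with $1/n$ bonuses [15]. Lemma 1 is a variant of the Hellinger chain rule (see [16]), and Lemma 8 uses the standard bandit change of measure [17].

## III. Problem Formulation

### A. System Model

The network is a known directed graph with link set $\mathcal L$, in which parallel links are allowed. In each slot, a packet at node $j$ either idles or is transmitted on an outgoing link $l=(j,k)$. A transmission moves it to $k$ with probability $p_l^1$, and leaves it at $j$ with probability $p_l^0=1-p_l^1$. Outcomes are independent and observed.

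Flow $f$ has source $s_f$, destination $d_f$, deadline $\tau_f\le\tau$, arrival rate $\rho_f>0$ and weight $\beta_f>0$. We normalize $\sum_f\rho_f\beta_f=1$ and write $\rho_{\rm tot}=\sum_f\rho_f$. Link $l$ has budget $C_l\ge C_{\min}>0$. Only the link probabilities are unknown.

Following the decomposition in [1], [2], a policy $\pi$ acts on each packet separately. It may randomize and use that packet's history. Packets leave on delivery or expiry. With $\Delta$ spare slots, the *miss rate* and *link loads* are

$$\Lambda_\Delta(\pi)=\sum_f\rho_f\beta_f\,\mathbb P_f^\pi(\text{undelivered after }\tau_f+\Delta\text{ slots}),$$

$$C^\pi_{l,\Delta}=\sum_f\rho_f\,\mathbb E_f^\pi[\text{transmissions on }l\text{ in these slots}].$$

The benchmark is $\Lambda^*=\min\{\Lambda_0(\pi):C^\pi_{l,0}\le C_l\ \forall l\}$. Thus $1-\Lambda^*$ is the optimal weighted timely throughput.

### B. Learning Objective

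For $\epsilon,q\in(0,1]$, we call $\pi$ *good* if

$$\Lambda_\Delta(\pi)\le\Lambda^*+\epsilon(\Lambda^*+q),\qquad C^\pi_{l,\Delta}\le(1+\epsilon)C_l\quad\forall l.\tag{1}$$

A *generative* learner may transmit on any link. An *online* learner repeatedly chooses a flow and routes one packet from its source until delivery or expiry. Budgets apply to the output policy, and not during training. The sample complexity is the maximum number of training transmissions. Define

$$\Gamma_{\rm gen}=\epsilon^{-2}+(\epsilon^2q)^{-1/(\Delta+1)},\qquad \Gamma_{\rm on}=\Gamma_{\rm gen}+\epsilon^{-1}q^{-1/(\Delta+1)}.$$

Some budget tolerance in (1) is necessary. Consider one link with $\rho=1$ and $C=2$, where $2^{-\tau}\le q\le1/(12(\tau+\Delta))$. A policy that is good for $p^1=1/2$ has miss rate at most $3q$. At $p^1=1/2-4q$, its miss rate is at most $3q(1+8q)^{\tau+\Delta}\le6q$, so its load is at least $(1-6q)/p^1>2$. Exact feasibility would require distinguishing these links, which takes $\Omega(q^{-2})$ samples.

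## IV. Reinforcement Learning Solutions

Both algorithms collect samples and then solve the same linear program. Let $\delta\in(0,1/2)$ be the failure probability, $\Gamma$ an input, and $\iota_0$ a sufficiently large absolute constant. Set

$$\iota=\max\Big\{\iota_0,\ \log\frac4{\epsilon q},\ \log\frac{4\rho_{\rm tot}(\tau+\Delta)}{\epsilon C_{\min}}\Big\},\qquad\alpha=\frac{10\iota}\epsilon,\qquad\mu=\frac1{\iota^5\Gamma}.$$

We always have $1\le\Gamma\le3/(\epsilon^2q)$, so $\log(e/\mu)\le3\iota$.

After $n_l$ samples of link $l$, let $\hat p_l$ be its empirical distribution and $\theta_l=\log(8|\mathcal L|n_l^2/\delta)/n_l$. If $n_l=0$ or this value exceeds $1$, we instead set $\theta_l=1$ and $\hat p_l=(1/2,1/2)$.

### A. Planning with Inflated Weights

Underestimating success probabilities does not protect the budgets, because a better link can send more traffic downstream. We therefore inflate the weights of both outcomes.

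For each link, choose an outcome $o^*$ with $\hat p_l^{o^*}\le1/2$. If $\hat p_l^{o^*}\ge\alpha^2\theta_l$, let $m_l=\hat p_l$. Otherwise let $m_l$ be the distribution with

$$m_l^{o^*}=\min\Big\{\tfrac12,\ \Big(\sqrt{\hat p_l^{o^*}}+\sqrt{\theta_l}\Big)^2\Big\}.$$

The weights are $w_l^o=e^{16\alpha\theta_l}m_l^o$ for $o\in\{0,1\}$.

A state $(t,j)$ means that the packet is at $j$ with $t$ slots left. The planner has variables $u_f(t,j,a)\ge0$ for $1\le t\le\tau_f+\Delta$, $j\ne d_f$ and each action $a$ at $j$. We put $u_f(t,d_f,\cdot)=0$, $z_f(\tau_f+\Delta,j)=\mathbb 1\{j=s_f\}$, and

$$z_f(t-1,j)=u_f(t,j,\text{idle})+\sum_{l=(j,k)}w_l^0u_f(t,j,l)+\sum_{l=(i,j)}w_l^1u_f(t,i,l).$$

The planner solves

$$\textbf{[LP]}\qquad\min\ \sum_f\rho_f\beta_f\sum_{j\ne d_f}z_f(0,j)$$

$$\text{s.t.}\quad\sum_au_f(t,j,a)=z_f(t,j)\quad(t\ge1,\ j\neq d_f),\qquad\sum_{f,t}\rho_fu_f(t,j,l)\le(1+\tfrac\epsilon4)C_l\quad(l=(j,k)).$$

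Always idling is feasible. The output policy $\hat\pi$ chooses actions with probabilities proportional to $u_f(t,j,\cdot)$, and idles if these all vanish.

### B. Generative Model-Based Learning

**Algorithm 1: Sound and Plan**

1. Sample each link until $\theta_l\le\mu/\tau$.
2. Solve [LP] and output $\hat\pi$.

**Theorem 1.** *With $\Gamma=\Gamma_{\rm gen}$, Algorithm 1 outputs a good policy with probability at least $1-\delta$. It uses $O\big(|\mathcal L|\tau\,\Gamma_{\rm gen}\,\iota^5\log\frac{|\mathcal L|\tau}{\mu\delta}\big)$ transmissions.*

### C. Online Learning

Imagine that each transmission on $l$ independently raises a *flag* with probability $\theta_l$. Let $M_f(t,j)$ be the largest probability, over policies, that a flow-$f$ packet starting from $(t,j)$ raises a flag. Let $\hat M_f$ be the same quantity in the model $\hat p$, computed by dynamic programming.

**Algorithm 2: Route and Plan**

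1. While some flow has $\hat M_f(\tau_f,s_f)>\mu/12$, route one of its packets using a maximizing policy, and then update $\hat p$ and $\theta$.
2. Solve [LP] and output $\hat\pi$.

The loop is cut off at the packet bound below. Training packets use no spare slots.

**Theorem 2.** *With $\Gamma=\Gamma_{\rm on}$, Algorithm 2 outputs a good policy with probability at least $1-\delta$. It uses $O\big(|\mathcal L|\,\Gamma\,\iota^5\log^2\frac{|\mathcal L|\tau}{\mu\delta}\big)$ packets, each transmitted at most $\tau$ times.*

**Theorem 3.** *Suppose that $p_l^0\ge\varphi$ for all $l$, where $\varphi\in[q,1]$ is known. Then Theorem 2 holds for $\Delta=0$ with $\Gamma=1/(\epsilon^2\varphi)$.*

## V. Performance Analysis

Constants in $O(\cdot)$ in this section are absolute and independent of $\iota_0$. Write $d_H^2(p,p')=\sum_o(\sqrt{p^o}-\sqrt{p'^o})^2$.

For the empirical distribution of $n$ Bernoulli samples, Chernoff's bound gives $\mathbb P(n\,\mathrm{KL}(\hat p\|p)>y)\le2e^{-y}$. Since $d_H^2\le\mathrm{KL}$, a union bound shows that with probability at least $1-\delta/2$,

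$$d_H^2(\hat p_l,p_l)\le\theta_l\quad\text{for all links at all times}.\tag{2}$$

The default estimate $(1/2,1/2)$ satisfies (2) automatically. We work on this event.

### A. Exploration and Certification

**Lemma 1.** *Let $P,P'$ be the laws of a packet under one policy in two models with $d_H^2(p_l,p_l')\le\theta_l$ for all $l$. Then $P'(\mathrm{flag})\le12P(\mathrm{flag})$.*

*Proof.* Record actions, outcomes and flags. Freeze the record $\omega$ as soon as it contains a flag or satisfies $P'(\omega)>4P(\omega)$. In one slot, the squared Hellinger distance between the two laws of the record increases by

$$\sum_{\omega\text{ unfrozen}}\sqrt{P(\omega)P'(\omega)}\sum_l\pi(l|\omega)\,d_H^2(p_l,p'_l)\le2\sum_{\omega\text{ unfrozen}}P(\omega)\sum_l\pi(l|\omega)\theta_l .$$

The final squared distance is therefore at most $2P(\mathrm{flag})$. A final record with $P'>4P$ contributes at least $P'/4$ to it, so these records have total $P'$-mass at most $8P(\mathrm{flag})$. The other flagged records have $P'$-mass at most $4P(\mathrm{flag})$. ∎

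**Lemma 2.** *Algorithm 1 ensures $M_f(t,j)\le\mu$ for all $f$, $j$ and $t\le\tau_f$. Except with probability $\delta/2$, Algorithm 2 stops within its packet bound and ensures $M_f(\tau_f,s_f)\le\mu$ for all $f$.*

*Proof.* The first claim is a union bound over slots. For Algorithm 2, Lemma 1 gives $M_f\le12\hat M_f\le\mu$ at the source states on termination. It also shows that each training packet has true flag probability at least $\mu/144$.

Let packet $k$ make $N_{l,k}$ transmissions on $l$. Put $Z_k=\min\{1,\sum_l\theta_lN_{l,k}\}$, using the values of $\theta_l$ at its launch. Then $\mathbb E[Z_k\mid\text{past}]\ge\mu/144$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_k(\mathbb E[Z_k\mid\text{past}]/2-Z_k)$ is a supermartingale. Except with probability $\delta/2$, it follows that for every number $K$ of packets sent,

$$K\mu/288\le\sum_{k\le K}Z_k+\log(2/\delta).$$

For $n\ge1$ we have $\min\{1,N/n\}\le\log_2(1+N/n)$, which telescopes over the packets using a link. Counting the first such packet separately,

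$$\sum_{k\le K}Z_k\le|\mathcal L|\log(8|\mathcal L|K^2\tau^2/\delta)\log_2(2K\tau).$$

The two inequalities give the bound on $K$. ∎

The *weight* of a history is the product of its action probabilities and the weights $w_l^o$ of its outcomes.

**Lemma 3.** *For every link, $d_H^2(m_l,p_l)\le6\theta_l$. For every policy and every set $B$ of histories of equal length,*

$$P(B)\le e^{\epsilon/10}w(B)+e^{-\iota}.\tag{3}$$

*Proof.* We omit the subscript $l$. The square roots of $m^{o^*}$ and $\hat p^{o^*}$ differ by at most $\sqrt\theta$. Both probabilities are at most $1/2$, so the square roots of their complements differ by no more. Hence $d_H(m,p)\le(\sqrt2+1)\sqrt\theta$.

We next show that

$$\sum_op^o(p^o/w^o)^\alpha\le1.\tag{4}$$

Suppose that $\hat p^{o^*}<\alpha^2\theta$. Then $p^o$ and $m^o$ are both within $3\alpha\theta$ of $\hat p^o$. For each $o$, either $p^o\le m^o$ or $m^o\ge1/2$. Thus $p^o\le(1+12\alpha\theta)m^o\le w^o$, which gives (4).

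Otherwise $m=\hat p$. Put $e_o=p^o/m^o-1$. As $\alpha\ge10$, we have $|e_o|\le2.1\sqrt{\theta/m^o}\le2.1/\alpha$. Using $\sum_om^oe_o=0$ and $e^y\le1+y+1.3y^2$ for $|y|\le2.31$,

$$\sum_om^o(1+e_o)^{\alpha+1}\le1+1.3(\alpha+1)^2\cdot8.82\,\theta\le e^{16\alpha^2\theta},$$

which again gives (4).

By (4), the ratio $P/w$ of a random history has $\alpha$-th moment at most one. It exceeds $e^{\iota/\alpha}=e^{\epsilon/10}$ with probability at most $e^{-\iota}$, proving (3). ∎

### B. The Tilted Chain

Fix a flow and link prices $\lambda\ge0$, and omit the subscript $f$ from $M$. A state $x=(t,j)$ is *terminal* if $t=0$ or $j=d_f$. For a nonterminal state and a link $l=(j,k)$, write $x_0=(t-1,j)$ and $x_1=(t-1,k)$. The optimal per-packet cost equals $\mathbb 1\{j\ne d_f\}$ at terminal states, and elsewhere satisfies

$$W(x)=\min\Big\{W(x_0),\ \min_l\Big[\lambda_l+\sum_op_l^oW(x_o)\Big]\Big\}.$$

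Define $U$ in the same way with $w$ in place of $p$. Both take values in $[0,1]$. Our aim is to bound $U(\tau_f+\Delta,s_f)$ in terms of $W(\tau_f,s_f)$.

Let $X=W+c$ for a constant $c>0$. We call a function $Y$ on the states with $t\le\tau_f$ *admissible* if it takes values in $[q,2]$, is at most $X$ at terminal states, and elsewhere satisfies

$$Y(x)\le Y(x_0),\qquad Y(x)\le\lambda_l+\sum_ow_l^oY(x_o)\quad\text{for each outgoing }l.\tag{5}$$

The inequalities (5) hold for $(t,j)\mapsto U(t+i,j)$ for every $i\ge0$. They are preserved by maxima and by scaling with a factor in $[0,1]$. Since $w_l^0+w_l^1\ge1$, they are also preserved by adding a positive constant.

Given an admissible $Y$, we bound the relative gap $D=(1-X/Y)_+$ using a Markov chain. At $x$, take an action attaining $W(x)$.

- If it is idling, the chain moves to $x_0$. Set $\theta(x)=g(x)=0$ and $R(x)=1$.
- If it is a link $l$, put
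$$y_0=Y(x_0),\quad y_1=\min\{Y(x_1),y_0\},\quad z=\lambda_l+\sum_op_l^oy_o,\quad r_o=\frac{y_o}{\max\{z,Y(x)\}}.$$
The chain moves to $x_o$ with probability $p_l^or_o$ and is killed otherwise. Set
$$\theta(x)=\theta_l,\qquad g(x)=\sum_op_l^o(\sqrt{r_o}-1)^2,\qquad R(x)=\max\{1,r_0\}.$$

In the second case $\sum_op_l^or_o\le1$, and

$$r_1\le1,\qquad R(x)\le\min\{Y(x_0)/Y(x),\ 1/p_l^0\}.\tag{6}$$

The inequality $r_1\le1$ says that a real packet can imitate the chain, by transmitting with probability $r_1$ and idling otherwise. Let $Q\phi(x)$ denote the expectation of $\phi$ at the next state, counting zero on killing.

**Lemma 4.** *Let $\Phi=1+\log(2/Y)\in[1,2\iota]$. At every nonterminal state:*

*(a)* $D\le QD+O(\alpha\theta+\theta R+\sqrt{\theta Rg})$.

*(b)* $g\le\Phi-Q\Phi$.

*(c)* $QM\le M$*, and if $M\le1/2$ then $\theta\le8(M-QM)+8Mg$.*

*Proof.* For idling, all claims follow from $X(x)=X(x_0)$, $Y(x)\le Y(x_0)$ and $M(x)\ge M(x_0)$. Consider a link, and omit its subscript.

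(a) Put $z'=\max\{z,Y(x)\}$. Since $X(x_o)\ge y_o(1-D(x_o))$,

$$X(x)=\lambda+\sum_op^oX(x_o)\ge z-z'\,QD(x).$$

Thus $D(x)\le QD(x)+1-z/z'$, and only the case $z'=Y(x)$ remains.

By (5), $Y(x)\le\lambda+\sum_ow^oy_o$. (When $y_1=y_0$, use the first inequality in (5).) Multiplying by $e^{-16\alpha\theta}/Y(x)$ and rearranging gives

$$1-z/z'\le16\alpha\theta+\sum_o(m^o-p^o)(r_o-1).$$

Lemma 3 gives $|m^o-p^o|\le2\sqrt{6\theta p^o}+6\theta$. Also $|r_o-1|\le\min\{R,\,2\sqrt R\,|\sqrt{r_o}-1|\}$. These bounds prove (a).

(b) We have $(\sqrt r-1)^2\le r\log r-r+1$ and $\log r_o\le\Phi(x)-\Phi(x_o)$. With $s=\sum_op^or_o\le1$, it follows that

$$g\le s\Phi-Q\Phi+1-s\le\Phi-Q\Phi.$$

(c) Put $M_0=M(x_0)$ and $v=p^1(M_0-M(x_1))$. Then $QM\le M_0-r_1v$. Comparing the optimal flag probability with idling and with transmitting gives

$$M\ge M_0,\qquad M\ge\theta+(1-\theta)(M_0-v)\ge M_0-v+\theta(1-M).$$

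Averaging with weights $1-r_1$ and $r_1$ yields $M-QM\ge r_1\theta(1-M)\ge0$. This proves the first claim, and also the second when $r_1\ge1/4$. If $r_1<1/4$, then $g\ge p^1/4$, and for $M\le1/2$,

$$\theta/2\le M-M_0+v\le M-QM+(1-r_1)v\le M-QM+4gM.\qquad∎$$

**Lemma 5.** *Start the chain at $x$ with $M(x)\le\nu$, where $\mu\le\nu\le1$. Stop it on a set containing the terminal states and all states with $M>1/2$. Let sums run over the states visited before stopping, and let $\bar R$ bound $R$ on those states. The chain reaches $\{M>y\}$ with probability at most $\nu/y$, and*

$$\mathbb E\textstyle\sum g\le2\iota,\qquad\mathbb E\sum Mg\le6\iota^2\nu,\tag{7}$$

$$D(x)\le\mathbb P(\text{stop at a state with }D>0)+O\Big((\alpha+\bar R)\iota^2\nu+\sqrt{\iota^2\nu\,\mathbb E\textstyle\sum Rg}\Big).\tag{8}$$

*Proof.* By Lemma 4(c), $M$ is a nonnegative supermartingale, which gives the hitting bound. Lemma 4(b) telescopes to $\mathbb E\sum g\le2\iota$ from any starting state. Applying this at the first visit to $\{M>y\}$,

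$$\mathbb E\textstyle\sum Mg=\displaystyle\int_0^1\mathbb E\textstyle\sum g\,\mathbb 1\{M>y\}\,dy\le2\iota\displaystyle\int_0^1\min\{1,\nu/y\}\,dy=2\iota\nu\log(e/\nu)\le6\iota^2\nu.$$

Lemma 4(c) now gives $\mathbb E\sum\theta=O(\iota^2\nu)$. Iterating Lemma 4(a), and using $D\le1$ and Cauchy–Schwarz, gives (8). ∎

### C. The Value of a Spare Slot

The ratio $R$ measures how much one lost slot can multiply the cost. Under a hard deadline it can be of order $1/q$. We first reduce it by spreading the deadline penalty geometrically over the spare slots.

**Lemma 6.** *Let $\Delta'\ge0$ be an integer, let $\kappa\in(0,1]$, and suppose that $c=\kappa^{\Delta'+1}\ge q$. If $t\le\tau_f$ and $M(t,j)\le\nu$ with $\mu\le\nu\le1$, then*

$$1-\frac{W(t,j)+c}{U(t+\Delta',j)+c}\le O\Big(\alpha\iota^2\nu+\frac{\iota^2\nu}\kappa+\sqrt{\frac{\iota^3\nu}\kappa}\Big).$$

*Proof.* The function

$$Y(t,j)=c+\max_{0\le i\le\Delta'}\kappa^iU(t+\Delta'-i,j)$$

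is admissible and is at least $U(t+\Delta',j)+c$.

Consider the terms of the maximum in $Y(t-1,j)$. For $i<\Delta'$, term $i$ equals $1/\kappa$ times term $i+1$ in $Y(t,j)$. The last term is at most $\kappa^{\Delta'}=c/\kappa$. Hence $Y(t-1,j)\le2Y(t,j)/\kappa$, and (6) allows $\bar R=2/\kappa$.

Apply Lemma 5, stopping only at terminal states or when $M>1/2$. The first term of (8) is at most $2\nu$, and $\mathbb E\sum Rg\le4\iota/\kappa$. ∎

Lemma 6 already yields the exponent of $q$. For the sharp dependence on $\epsilon$, we apply it at every state with one fewer spare slot, and use the result to bound $R$ in a second chain.

**Proposition 7.** *In the settings of Theorems 1–3, assume (2) and the conclusion of Lemma 2. For every flow and every $\lambda\ge0$,*

$$U(\tau_f+\Delta,s_f)+q\le(1+\epsilon/4)\big(W(\tau_f,s_f)+q\big).$$

*Proof.* Take $X=W+q$ and the admissible function $Y(t,j)=U(t+\Delta,j)+q$. We show that $D(\tau_f,s_f)=O(\epsilon/\iota)$. For large $\iota_0$ this is at most $\epsilon/5$, which suffices.

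*No spare slots.* In Theorems 1 and 2, $\mu\le\epsilon^2q/\iota^5$. Apply Lemma 6 with $\Delta'=0$, $\kappa=q$ and $\nu=\mu$. In Theorem 3, $\mu=\epsilon^2\varphi/\iota^5$. Apply Lemma 5 with the smallest stopping set and $\bar R=1/\varphi$, as allowed by (6).

*A local bound for $\Delta\ge1$.* Put $\bar M=\max\{M,\mu\}$ and $\kappa_0=q^{1/(\Delta+1)}$. Let $\sigma=\epsilon$ for Algorithm 1 and $\sigma=\min\{\epsilon,\kappa_0\}$ for Algorithm 2. Call a state *safe* if $\iota^4\bar M\le\sigma$.

At a safe state $(t,j)$, apply Lemma 6 with $\Delta'=\Delta-1$, $\nu=\bar M$ and $\kappa=\max\{q^{1/\Delta},\iota^4\bar M\}$. Its right side is $O(\iota^{-1/2})\le1/2$. Therefore

$$U(t+\Delta-1,j)\le2W(t,j)+q+(\iota^4\bar M)^\Delta.$$

Now run the chain of $Y$ from $(\tau_f,s_f)$, with $\nu=\mu$. Stop at terminal states, unsafe states, and states with $D=0$. Before stopping we have $W+q<Y$, so (6) gives

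$$R\le2+(\iota^4\bar M)^\Delta/q.\tag{9}$$

*Algorithm 1.* Here $\bar M=\mu$ everywhere, and all states are safe. Since $\iota^5\mu\le\min\{\epsilon^2,(\epsilon^2q)^{1/(\Delta+1)}\}$, (9) gives $\iota^5\mu\bar R\le3\epsilon^2$. The first term of (8) vanishes and the rest is $O(\epsilon/\iota)$.

*Algorithm 2.* Here $\iota^5\mu\le\epsilon\sigma$. The chain reaches an unsafe state with probability at most $\iota^4\mu/\sigma\le\epsilon/\iota$. At safe states $\iota^4\bar M\le\kappa_0$, so (9) gives

$$R\le2+\iota^4\bar M/\kappa_0^2\le3/\kappa_0.$$

By (7), $\mathbb E\sum Rg=O(\iota+\iota^6\mu/\kappa_0^2)$. Substituting in (8),

$$D(\tau_f,s_f)\le\frac\epsilon\iota+O\Big(\frac{\iota^3\mu}\epsilon+\sqrt{\iota^3\mu}+\frac{\iota^4\mu}{\kappa_0}\Big)=O(\epsilon/\iota).\qquad∎$$

### D. Proof of Theorems 1–3

The sample counts follow from the stopping rule of Algorithm 1 and from Lemma 2.

Dualize the budget constraints of [LP] with multipliers $\lambda\ge0$. Let $U_f,W_f$ be the costs above for flow $f$ at prices $\lambda/\beta_f$. Linear programming duality and backward induction give

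$$\mathrm{val}[\mathrm{LP}]=\max_{\lambda\ge0}\Big[\sum_f\rho_f\beta_fU_f(\tau_f+\Delta,s_f)-(1+\tfrac\epsilon4)\sum_l\lambda_lC_l\Big].$$

Evaluating a policy that attains $\Lambda^*$ shows that $\sum_f\rho_f\beta_fW_f(\tau_f,s_f)\le\Lambda^*+\sum_l\lambda_lC_l$. Proposition 7 therefore yields

$$\mathrm{val}[\mathrm{LP}]\le(1+\epsilon/4)\Lambda^*+\epsilon q/4.$$

By induction over slots, $u_f(t,j,a)$ is the total weight under $\hat\pi$ of the histories that end by choosing $a$ at $(t,j)$. Apply (3) to the event of a miss, and to the event of transmitting on $l$ in each slot. This gives

$$\Lambda_\Delta(\hat\pi)\le e^{\epsilon/10}\,\mathrm{val}[\mathrm{LP}]+e^{-\iota},\qquad C^{\hat\pi}_{l,\Delta}\le e^{\epsilon/10}(1+\tfrac\epsilon4)C_l+\rho_{\rm tot}(\tau+\Delta)e^{-\iota}.$$

The definition of $\iota$ now gives (1). ∎

## VI. Lower Bounds

**Theorem 4.** *For each $\Delta\ge0$ there is $c_\Delta>0$ with the following property. Let*

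$$\epsilon,q\le c_\Delta,\qquad\tau\ge\frac{\log(1/(\epsilon q))}{c_\Delta\epsilon},\qquad L\ge\tau/c_\Delta.$$

*Suppose that a learner uses at most $N$ transmissions and outputs a good policy with probability at least $3/4$, on every single-flow network with at most $L$ links, deadline at most $\tau$, $\rho=1$ and $C_l=\tau+\Delta$. Then $N\ge c_\Delta L\tau\Gamma_{\rm gen}$. If the learner is online, then $N\ge c_\Delta L\tau\Gamma_{\rm on}$, even if its training packets use the spare slots.*

In this section constants may depend on $\Delta$, and $c_\Delta$ is chosen last. The budgets above never bind.

### A. Ladders

A *ladder* consists of $h$ stages in series, each with $b$ parallel links. In stage $i$, one *strong* link $A_i$ has failure probability $a_0$. The other, *weak*, links have failure probability $a_1>a_0$. The indices $A_i$ are independent and uniform.

The likelihood of the training data factors over stages, so the $A_i$ remain independent given the data. Let $\psi_i$ be the largest posterior probability of a value of $A_i$, and let $\bar\psi=\frac1h\sum_i\psi_i$. Put $k=\min\{a_1-a_0,\mathrm{KL}(a_1\|a_0)\}$.

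**Lemma 8.** *Let $\eta\in(0,1)$ and $b\ge1/\eta$. If the expected number of samples on the ladder is at most $\eta^3hb/k$, then $\bar\psi\le30\eta$ with probability at least $0.9$.*

*Proof.* The quantity $\mathbb E\psi_i$ is the success probability of the best guess of $A_i$. Let $n=\eta^2b/k$. Averaged over $i$, stage $i$ receives more than $n$ samples with probability at most $\eta$.

Fix $i$, and halt the learner before it exceeds $n$ samples there. In the null network where all links of stage $i$ are weak, let $n_a$ be the expected number of samples of link $a$. By coupling and by Pinsker's inequality, the laws of the data under the null and under $A_i=a$ have total variation distance at most

$$\min\Big\{(a_1-a_0)n_a,\ \sqrt{\mathrm{KL}(a_1\|a_0)\,n_a/2}\Big\}.$$

Since $\sum_an_a\le n$, the average over $a$ is at most $\eta$. The halted learner thus guesses correctly with probability at most $1/b+\eta$. Hence $\mathbb E\bar\psi\le3\eta$, and Markov's inequality finishes the proof. ∎

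Fix $\eta=10^{-4}(\Delta+1)^{-3}$, and call a ladder *unresolved* if $\bar\psi\le30\eta$. Given the data, the output policy is a mixture of deterministic policies, indexed by a seed independent of the $A_i$.

To prove Theorem 4, we give one network for each term of $\Gamma_{\rm on}$. In each case, too small an $N$ makes the learner fail with probability greater than $1/4$.

### B. The Term $\epsilon^{-2}$

Take deadline $\tau$ and one stage with $b=L$, $a_1=e^{-1/\tau}$ and $a_0=e^{-(1+\gamma)/\tau}$, where $\gamma=20\epsilon$. Then $\Lambda^*=e^{-1-\gamma}$ and $k=O(\epsilon^2/\tau)$. Unless $N=\Omega(L\tau/\epsilon^2)$, the stage is unresolved with probability at least $0.9$.

A deterministic policy here is a schedule of $\tau+\Delta$ actions. Let $y$ be the fraction assigned to the strong link, averaged over the seed. If the stage is unresolved, then $y\le1/4$ with posterior probability at least $0.9$. In that case, Jensen's inequality and $\Delta/\tau\le\gamma/8$ give

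$$\Lambda_\Delta\ge e^{-(1+\Delta/\tau)(1+\gamma y)}\ge e^{\gamma/2}\Lambda^*\ge(1+10\epsilon)\Lambda^*.$$

This violates (1), since $\Lambda^*\ge e^{-2}$.

### C. The Term $(\epsilon^2q)^{-1/(\Delta+1)}$

We may assume that this term exceeds $\epsilon^{-2}$. Put

$$h=\Big\lfloor\frac{\tau-1}2\Big\rfloor,\qquad\xi=\frac{(\epsilon^2q)^{1/(\Delta+1)}}4,\qquad\zeta=\frac\xi{\epsilon^2}\le\frac14,\qquad v=\frac14\Big(\frac\xi{\Delta+1}\Big)^\Delta.$$

Then $\zeta v=\Theta(q)$. Let $\gamma\le1$ be a sufficiently large constant multiple of $\epsilon$. The deadline is $2h+1$, and the network has three parts.

- A first ladder of $h$ stages leads from the source to a node $u$. It has $a_0=\zeta/h$ and $a_1=(1+\gamma)\zeta/h$.
- A perfect link followed by a second ladder of $h$ stages leads from $u$ to the destination. This ladder has $a_0=0$ and $a_1=\xi/h$.
- A direct *fallback* link from $u$ to the destination has failure probability $a=v^{1/(h+1)}$.

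Both ladders have $b=\lfloor(L-2)/(2h)\rfloor$ and $k=O(\xi/h)$. Unless $N=\Omega(L\tau/\xi)$, both are unresolved with probability at least $0.8$. We condition on such data. The assumption on $\tau$ gives $1/a-1=O(c_\Delta\epsilon)$, so $a^\Delta\ge1-\epsilon$.

*The benchmark.* Use strong links, and take the fallback exactly when the first ladder has produced $K\ge1$ failures. Let $P_0=\mathbb P(K\ge1)\in[\zeta/2,\zeta]$. The miss probability given $K\geq1$ failures is at most $va^{-K}$. After the first failure, the number of further failures is stochastically dominated by $K$. Hence

$$\Lambda^*\le P_0v\,a^{-1}\mathbb Ea^{-K}=P_0v\,a^{-1}\Big(\frac{1-\zeta/h}{1-\zeta/(ha)}\Big)^h\le(1+\epsilon)P_0v.\tag{10}$$

*The first ladder.* Extend each deterministic policy after expiry so that it keeps transmitting. Let $B$ be the number of weak links that it uses in this ladder when all attempts succeed. With posterior probability at least $0.9$, the seed average of $B$ is at least $h/2$.

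Each weak link raises the probability of some failure by at least $(\gamma\zeta/h)(1-2\zeta/h)^h\ge\gamma\zeta/(2h)$. The packet therefore suffers a failure in this ladder with probability at least $(1+\gamma/4)P_0$.

*After a failure.* The packet reaches $u$ with at most $h+\Delta$ slots left. Its seed and history determine a deterministic continuation, independently of the indices of the second ladder.

If this continuation would not take the perfect link in its first $\Delta$ slots, only the fallback can deliver in time. It then misses with probability at least $a^{h+\Delta}\ge a^\Delta v$. This covers $\Delta=0$.

Otherwise it enters the second ladder with probability at least $a^\Delta$, and $\Delta$ failures there cause a miss. For each set $I$ of $\Delta$ stages, consider the outcome sequence in which exactly the first attempts in the stages of $I$ fail. The continuation and $I$ determine the links used. Call $I$ *open* if those $\Delta$ attempts use weak links.

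An open sequence has probability at least $(\xi/h)^\Delta(1-\xi)\ge(\xi/h)^\Delta/2$. If at least half of the sets are open, the miss probability is again at least

$$\tfrac14a^\Delta\tbinom h\Delta(\xi/h)^\Delta\ge a^\Delta v.$$

The fraction of sets that are not open has posterior mean at most $\Delta\bar\psi\le1/4$. It changes by at most $\Delta/h$ when one $A_i$ changes. By McDiarmid's inequality, it exceeds $1/2$ with probability at most $e^{-h/(8\Delta^2)}\le\epsilon/10$. By Markov's inequality, with posterior probability at least $0.9$, such exceptional continuations carry at most a fraction $\epsilon$ of the probability of a first-ladder failure.

Altogether, with probability at least $0.6$,

$$\Lambda_\Delta\ge(1-\epsilon)^2(1+\gamma/4)P_0v.$$

Since $q=O(P_0v)$, this and (10) violate (1) when $\gamma/\epsilon$ is a large enough constant.

### D. The Online Term $\epsilon^{-1}q^{-1/(\Delta+1)}$

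Let $h=\lfloor(\tau-2)/2\rfloor$ and $\gamma=8\epsilon$, with deadline $2h+2$. A path of $h$ perfect links leads from the source to $u$. Two routes lead from $u$ to the destination.

- The first is a fallback link with failure probability $a=q^{1/(h+1)}$. The assumption on $\tau$ gives $a^{\Delta+1}\ge1-\epsilon$.
- The second is a *gate* link with success probability $\gamma$, followed by $h$ perfect links and one ladder stage. This stage has $b=L-2h-2$, $a_0=0$ and $a_1=q^{1/(\Delta+1)}$.

Trying the gate once, and using the fallback if it fails, shows that $\Lambda^*\le(1-\gamma)q$.

At most $N/h$ training packets reach $u$. To sample the last stage, a packet must cross the gate in one of the slots $h+1,\dots,h+1+\Delta$. It then collects at most $\Delta+1$ samples there. The expected number of such samples is thus at most $(\Delta+1)^2\gamma N/h$. Unless $N=\Omega(L\tau\epsilon^{-1}q^{-1/(\Delta+1)})$, the stage is unresolved with probability at least $0.9$.

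A deterministic policy can use at most $(\Delta+1)^2$ links of the last stage. Suppose that none of them is strong. The packet is undelivered after slot $h+1+\Delta$ with probability at least $a^{\Delta+1}$. If it has crossed the gate, it then misses with probability at least $a_1^{\Delta+1}=q$. If it has not, it misses with probability at least $a^{h+1}=q$. Such a policy therefore has miss rate at least $a^{\Delta+1}q$.

Every other policy has miss rate at least $a^{\Delta+1}(1-(\Delta+1)\gamma)q$, by counting only packets that do not cross the gate in time.

If the stage is unresolved, the total seed probability of these other policies has posterior mean at most $30\eta(\Delta+1)^2$. It is thus at most $1/(2(\Delta+1))$ with posterior probability at least $0.9$. In that case

$$\Lambda_\Delta\ge(1-\epsilon)(1-\gamma/2)q\ge(1-5\epsilon)q,$$

whereas (1) requires $\Lambda_\Delta\le(1-6\epsilon)q$. This completes the proof of Theorem 4. ∎

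## VII. Conclusion

We determined the rate at which deadline slack can be exchanged for samples in learning multi-hop schedules. With $\Delta$ spare slots for the entire route, the cost of reliability level $q$ falls from $1/q$ to $q^{-1/(\Delta+1)}$, under link budgets and with routed packets alone. Direct sounding improves the minimax rate beyond logarithmic factors precisely when $\Delta\ge2$. We have not optimized the logarithmic factors or constants, which are large. Reducing them, and making the lower bounds uniform in $\Delta$, remain open.
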